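# Two Peaks in the DBSCAN Cluster Count of Uniform High-Dimensional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nir, Tenenbaum and Shamir tune DBSCAN by ternary search, on the premise that the number of clusters $k(\varepsilon)$ is nearly unimodal in the radius $\varepsilon$. Their theoretical model is the uniform distribution on $[0,1]^D$. We show that near-unimodality fails in this model when $D$ and $MinPts$ grow suitably with the sample size $N$. For any $\alpha,\beta\in(0,1)$, one can choose $D\sim2\ln N/\ln\ln N$ and $MinPts=N^{o(1)}$ so that, with probability tending to one, $k$ reaches $N^{\alpha+o(1)}$, falls to $N^{\alpha\beta+o(1)}$, and rises again to $N^{\beta+o(1)}$. The usual rule $MinPts=2D$, with a suitable $D\sim\ln N/\ln\ln N$, gives a peak-to-valley ratio exceeding every power of $D$. From a particular bracket containing every maximizer, ternary search can lose a factor $N^{1-\zeta}$, for any fixed $\zeta>0$. All results are asymptotic and use Euclidean distance.

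## 1 Introduction

Density-based clustering groups together points that lie in a common crowded region. In DBSCAN [1], crowding is defined by a radius $\varepsilon$ and a threshold $MinPts$, and the output can be very sensitive to the radius.

Nir, Tenenbaum and Shamir [2] propose using the radius that maximizes the number of clusters $k(\varepsilon)$. They find this curve to be nearly unimodal on 24 datasets, and locate its mode by ternary search. They note that a hand-built point set can violate strict unimodality, and turn to uniform samples from $[0,1]^D$ for theoretical support. For $D=1$ and $MinPts=2$, their analysis gives a unimodal expected curve. For general $D$ and growing $MinPts$, it locates a window outside which $k$ is 0 or 1, but leaves open the shape inside that window.

The natural way to complete this theory would be to prove near-unimodality for uniform data with all $D$ and $MinPts$. We show that no such theorem holds, even if "near" allows a multiplicative error of $N^{0.12}$. A high-dimensional cube produces clusters by two mechanisms. Fluctuations in neighborhood sizes create them in the interior. After these have merged, faces of high codimension create many more.

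Our contributions, for $N\to\infty$ and suitably growing $D$ and $MinPts$, are:

- Matching upper and lower estimates for the two peaks and a valley between them, over an explicit parameter range (Theorem 1).
- Examples with $MinPts=2D$ (Theorem 2), and examples with any prescribed peak exponents $\alpha,\beta\in(0,1)$ and valley exponent $\alpha\beta$ (Theorem 3). In particular, two peaks of $N^{1/2+o(1)}$ clusters can surround a valley of $N^{1/4+o(1)}$.
- A valid initial bracket from which ternary search returns at most $N^\zeta$ clusters, although the maximum is at least $N^{1-\zeta}$ (Theorem 4).

## 2 Related work

**The Shape of the Cluster Count:** The closest work is [2]. Our examples lie inside the window of its Theorem 3, so they limit extensions of its results without contradicting them. Its one-dimensional proof counts each cluster through its rightmost point. Our upper bounds adapt this device, using the core point farthest from the boundary. The rule $MinPts=2D$ is discussed by Schubert et al. [3].

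**Boundary Effects in Random Geometric Graphs:** At a face of codimension $j$, only a fraction $2^{-j}$ of a small ball lies in the cube. Penrose [4] shows how the competition between faces determines connectivity thresholds in fixed dimension, and Penrose and Yang [5] extend this to polytopes. They also show, for smooth domains in a dense regime, that the number of components is asymptotic to the number of isolated vertices [6]. From this literature we borrow the idea of looking for isolated points near faces. In our setting the faces belong to the region occupied by core points, which changes with $\varepsilon$.

**Growing Dimension:** Bonnet et al. [7] develop limit theory for sparse geometric graphs as the dimension grows. They work on a torus, where there are no boundary effects.

We know of no earlier proof that the DBSCAN cluster count of a uniform sample from the cube can have two separated peaks.

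## 3 Preliminaries

**Definition 1 (Dataset and Clusters).** The points $X_1,\dots,X_N$ are independent and uniform in $Q=[0,1]^D$. Write $m=MinPts$. A data point is *core* if its closed Euclidean $\varepsilon$-ball contains at least $m$ data points, including itself. Join core points at distance at most $\varepsilon$. Then $k(\varepsilon)$ is the number of components of this graph.

**Definition 2 (Radius Scale).** Let $\omega_D$ be the volume of the unit ball, and define $\varepsilon(t)$ by
$$N\omega_D\,\varepsilon(t)^D=me^t.$$
For a radius $\varepsilon$, put $\sigma=\varepsilon/\sqrt D$. Let $\xi$ be uniform in the centered ball of radius $\sqrt D$, so that $\sigma\xi$ is uniform in the $\varepsilon$-ball. Put $T(z)=P[\xi_1>z]$.

**Definition 3 (Depth and Deficit).** At a given radius, the *depths* of $x\in Q$ are $z_i(x)=\min(x_i,1-x_i)/\sigma$, and $z(x)=\min_i z_i(x)$. The *deficit* of $x$ is
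$$V(x)=-\ln w(x),\qquad\text{where } w(x)=P[x+\sigma\xi\in Q].$$

By convexity, $w(x)$ is nonincreasing in $\varepsilon$. A coordinate of depth $a$ leaves $[0,1]$ with probability $g(a)=T(a)+T(1/\sigma-a)$. On $[0,1/(2\sigma)]$, the function $g$ is nonincreasing and $T\le g\le2T$. Setting $\ell(x)=\sum_i g(z_i(x))$, we have
$$T(z(x))\le1-w(x)\le\min\{V(x),\ell(x)\}.\tag{1}$$

**Definition 4 (Admissible Parameters).** Put $j=\log_2m$, $\Lambda=\ln^2j$, and
$$t_1=-2\sqrt{(\ln m)/m},\qquad t_v=j^3/\sqrt m,\qquad t_2=T(\Lambda).$$
Let $\varepsilon_1,\varepsilon_v,\varepsilon_2$ be the corresponding radii, and let $\sigma_v=\varepsilon_v/\sqrt D$. Define $u,s,\theta$ by
$$T(u)=t_v,\qquad s=1-2u\sigma_v,\qquad\theta=2D\sigma_v.$$
A sequence of triples $(N,D,m)$ with $D\to\infty$ is *admissible* if, for some fixed $\gamma,\eta\in(0,1)$,
$$D\le m\le2^{\gamma D}\qquad\text{and}\qquad1\le\theta\le s\,j^{1-\eta}.$$
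For such a sequence, put
$$p_1=s^D,\qquad p_v=s^D\Big(\frac{\theta}{sj}\Big)^j,\qquad p_2=\Big(\frac\theta j\Big)^j.$$

The lemmas below concern sufficiently late terms of an admissible sequence. Constants $c,C>0$ may depend on $\gamma,\eta$ and change between occurrences. We write $a\lesssim b$ for $a\le j^{o(j)}b$, and $a\approx b$ when both directions hold. This notation absorbs fixed powers of $m$ and $D$. "W.h.p." means with probability tending to one. We use the Chernoff, Bernstein, Gaussian concentration and Efron–Stein inequalities in their standard forms [8].

**Lemma 1.** *Let $f$ be the density of $\xi_1$, and let $\kappa=(1-\gamma)/3$. For $a,z\ge0$:*

*(a) $T(a+z)\le T(a)e^{-(2az+z^2)/3}$. In particular, $P[|\xi_1|>z]\le e^{-z^2/3}$.*

*(b) $f(z)\ge e^{-z^2}/4$ if $z^2\le D/2$.*

*(c) If $|J|\le\gamma D$ and $i\notin J$, then $P[|\xi_i|>z\mid\xi_J]\le e^{-\kappa z^2}$.*

*Proof.* We have
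$$f(z)=f(0)(1-z^2/D)_+^{(D-1)/2}.\tag{2}$$
Hence $(\ln f)'(z)\le-2z/3$ on $[0,\sqrt D)$, and $f(y+z)\le f(y)e^{-(2yz+z^2)/3}$ for $y\ge0$. Integrating over $y\ge a$ gives (a).

Taking $y=0$ gives $1\le f(0)\sqrt{3\pi}$. Part (b) follows because $\ln(1-v)\ge-2v$ on $[0,1/2]$.

Given $\xi_J$, the other coordinates are uniform in a ball of dimension at least $(1-\gamma)D$ and radius at most $\sqrt D$. The logarithmic derivative of their marginal density is therefore at most $-2\kappa z$. The argument for (a) now gives (c). ∎

**Lemma 2.** *We have $t_v=o(t_2)$, $e^{-2\Lambda^2}\le t_2=o(1)$, and $\Lambda\le u\le2\sqrt j$. Moreover,*
$$\min(p_1,p_2)\ge p_v\ge e^{-3j^{3/2}},\qquad D^{cD}\le Np_v\le N\le(2D)^D.$$

*Proof.* The first sentence follows from Lemma 1(a,b), since $t_v=j^32^{-j/2}$. Admissibility gives $p_v\le p_1\le1$ and $p_v=s^{D-j}p_2\le p_2$. Also,
$$s^{-D}=\Big(1+\frac{u\theta}{Ds}\Big)^D\le e^{2j^{3/2}},\qquad\Big(\frac{\theta}{sj}\Big)^j\ge j^{-j},$$
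which bounds $p_v$ from below.

The $\varepsilon_v$-ball has volume between $(2\sigma_v)^D$ and $(5\sigma_v)^D$. Since $2\sigma_v\ge1/D$, we get $N\le2mD^D\le(2D)^D$. Finally, $\theta/j\ge\sigma_v$ and $s/\sigma_v\ge D^\eta$, so
$$Np_v\ge5^{-D}(s/\sigma_v)^{D-j}\ge D^{cD}.\qquad∎$$

Thus an error probability $e^{-cj^2}$ is negligible compared with $p_1$, $p_v$ and $p_2$.

**Lemma 3.** *Let $\tau=j/\sqrt m$, and work at radius $\varepsilon(t)$. Condition on the positions of one or two data points, one of which is $x$. Each of the following fails with probability at most $e^{-cj^2}$:*

- *If $V(x)\le t-\tau$, then $x$ is core.*
- *If $V(x)\ge t+\tau$, then $x$ is not core, even at radius $\varepsilon(t+1/m)$.*

*Proof.* The number of unconditioned points in the ball is binomial with mean $(1-O(1/N))me^{t-V(x)}$. Increasing $t$ by $1/m$ multiplies this mean by at most $e^{1/m}$. Apply Chernoff's inequality, using $m\tau^2=j^2$. ∎

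## 4 The Bimodality Property

We first describe the mechanism informally. Points in the central subcube of side $s$ have almost equal expected neighborhood sizes. At $\varepsilon_1$, a sparse random subset of them is core, and most members of this subset form separate clusters. This is the first peak.

By $\varepsilon_v$, the subcube is essentially filled with core points, and these clusters have merged. Points near about $j$ of its facets can remain isolated, because only a fraction $2^{-j}=1/m$ of their $m$ neighbors lie in the subcube. Such points account for the valley.

As the radius increases to $\varepsilon_2$, the subcube expands until its side is nearly 1. Its faces of codimension $j$ grow by a factor of about $s^{-(D-j)}$, which creates the second peak.

### 4.1 Theoretical Analysis

Theorem 1 makes this picture precise. Theorems 2 and 3 apply it to two choices of $MinPts$.

**Theorem 1.** *Along any admissible sequence, w.h.p.,*
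$$\max_{\varepsilon\le\varepsilon_v}k(\varepsilon)\approx k(\varepsilon_1)\approx Np_1,\qquad k(\varepsilon_v)\approx Np_v,\qquad\max_{\varepsilon\ge\varepsilon_v}k(\varepsilon)\approx k(\varepsilon_2)\approx Np_2.$$
*The same estimates hold for the expectations of these quantities.*

*Proof.* Proposition 1 in Section 4.2 gives the upper bounds in expectation. By Markov's inequality they hold w.h.p. at the cost of a factor $m$. Proposition 2 in Section 4.3 gives the lower bounds w.h.p., and hence in expectation. ∎

**Theorem 2.** *Let $MinPts=2D$ and $G=D^{\log_2\log_2D}$. There is a choice $D=D(N)\sim\ln N/\ln\ln N$ such that, w.h.p. as $N\to\infty$,*
$$k(\varepsilon_v)=NG^{-1+o(1)},$$
*while the maximum of $k$ on each side of $\varepsilon_v$ is $NG^{-1/2+o(1)}$.*

*Proof.* With $m=2D$, set
$$\theta_D=\frac{j\ln j}{2\sqrt{\ln m}},\qquad r_D=\frac{\theta_D}{2\sqrt D},\qquad N_D=\frac{m}{\omega_Dr_D^D}.$$
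Stirling's formula gives $\ln N_D\sim D\ln D$ and $|\ln(N_{D+1}/N_D)|=O(\ln D)$. Given $N$, choose the largest $D$ with $N_D\le N$. Then $D\sim\ln N/\ln\ln N$ and $\varepsilon_v=r_D(1+O(\ln D/D))$. Thus $\theta\sim\theta_D=j^{1/2+o(1)}$.

By (2), $T(z)=e^{-(1+o(1))z^2/2}$ when $z\to\infty$ and $z=O(\sqrt{\ln D})$. Hence $u\sim\sqrt{\ln m}$. It follows that $s=1-u\theta/D\to1$, and the sequence is admissible with $\gamma=1/2$ and $\eta=1/4$. Moreover,
$$p_1=j^{-(1/2+o(1))j},\qquad p_v=j^{-(1+o(1))j},\qquad p_2=j^{-(1/2+o(1))j}.$$
Since $j^j=G^{1+o(1)}$, Theorem 1 gives the claim. ∎

A larger $MinPts$ makes the peak-to-valley ratio a power of $N$.

**Theorem 3.** *Fix $\alpha,\beta\in(0,1)$ and let $MinPts=\lfloor2^{(1-\beta)D}\rfloor$. There is a choice $D=D(N)\sim2\ln N/\ln\ln N$, for which $MinPts=N^{o(1)}$, such that w.h.p. as $N\to\infty$,*
$$\max_{\varepsilon\le\varepsilon_v}k(\varepsilon)=N^{\alpha+o(1)},\qquad k(\varepsilon_v)=N^{\alpha\beta+o(1)},\qquad\max_{\varepsilon\ge\varepsilon_v}k(\varepsilon)=N^{\beta+o(1)}.$$
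*The exponents $\alpha$ and $\beta$ are attained at $\varepsilon_1$ and $\varepsilon_2$. The same estimates hold in expectation.*

*Proof.* Put $\gamma=1-\beta$ and $r_*=\sqrt{1-2^{-\gamma}}$. By (2),
$$T(r\sqrt D)=(1-r^2)^{D/2}e^{O(\ln D)}$$
uniformly for $r$ in a compact subinterval of $(0,1)$. Since $t_v=(1-r_*^2)^{D/2}e^{O(\ln D)}$, we obtain $u/\sqrt D=r_*+O(\ln D/D)$.

Set
$$r_D=\frac{1-D^{-(1-\alpha)/2}}{2r_*},\qquad N_D=\frac m{\omega_Dr_D^D}.$$
Now $\ln N_D=\frac12D\ln D+O(D)$, and again $|\ln(N_{D+1}/N_D)|=O(\ln D)$. Choose the largest $D$ with $N_D\le N$. Then $\varepsilon_v=r_D(1+O(\ln D/D))$, and therefore
$$N=D^{(1/2+o(1))D},\qquad s\sim D^{-(1-\alpha)/2},\qquad\theta=\Theta(\sqrt D),\qquad j\sim\gamma D.$$
This sequence is admissible with $\eta=\alpha/4$. We have $j^{o(j)}=N^{o(1)}$ and
$$s^D=N^{\alpha-1+o(1)},\qquad\Big(\frac\theta{sj}\Big)^j=N^{-\alpha\gamma+o(1)},\qquad\Big(\frac\theta j\Big)^j=N^{-\gamma+o(1)}.$$
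Substitute these into Theorem 1. ∎

**Corollary 1.** *In Theorem 3 with $\alpha=\beta=1/2$, w.h.p. any unimodal function $q$ satisfying $k/R\le q\le Rk$ requires $R\ge N^{1/8-o(1)}$. The same holds with $E[k]$ in place of $k$.*

*Proof.* Unimodality gives $q(\varepsilon_v)\ge\min\{q(\varepsilon_1),q(\varepsilon_2)\}$. Hence $RN^{1/4+o(1)}\ge N^{1/2-o(1)}/R$. ∎

In this example, the ratio of the lower peak to $k(\varepsilon_v)$ is $N^{1/4+o(1)}$. No admissible sequence has a larger exponent. To see this, put $a=\ln(1/s)$ and $b=\ln(s/\sigma_v)$. The inequality of arithmetic and geometric means, together with $N\ge(5\sigma_v)^{-D}$ and $N\ge D^{cD}$, gives
$$\ln\frac{\min(p_1,p_2)}{p_v}\le\min\{jb,(D-j)a\}\le\frac{D(a+b)}4\le\Big(\frac14+o(1)\Big)\ln N.$$

### 4.2 Upper Bounds

Let $j_0=\lfloor j-3\log_2j\rfloor$. At a given radius, call $x\in Q$ *regular* if no interval of length $2\Lambda$ contains more than $j_0$ of its $D$ depths. The next lemma shows that a regular point has room for neighbors of greater depth and smaller deficit.

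**Lemma 4.** *If $x$ is regular, then with probability at least $c2^{-j_0}$ the point $y=x+\sigma\xi$ lies in $Q$ and satisfies*
$$z(y)>z(x),\qquad V(y)\le V(x)-\min\Big\{\frac{V(x)}{2j},\,m^{-1/4}\Big\}.$$

*Proof.* Write $z_i=z_i(x)$ and $z=z(x)$. By symmetry, assume that all $x_i\le1/2$ and that $z_1=z$. Let $J=\{i:z_i\le z+\Lambda\}$. Regularity gives $|J|\le j_0$ and
$$\sum_{i\notin J}e^{-\kappa(z_i-z)^2/4}\le j\sum_{r\ge1}e^{-\kappa r^2\Lambda^2/4}\le\chi:=e^{-\kappa\Lambda^2/8}.\tag{3}$$
Since $j_0<D$, some depth exceeds $z+2\Lambda$. Thus $(z+2\Lambda)\sigma<1/2$.

Fix a constant $A\ge3$ with $e^{-\kappa A^2}\le1/2$, and consider the event
$$A+1\le\xi_1\le A+2,\qquad0<\xi_i\le\Lambda\ \ (i\in J),\qquad|\xi_i|\le\frac{z_i-z}2\ \ (i\notin J).$$
By Lemma 1 and (3), the conditions on the magnitudes $|\xi_i|$ hold with probability at least
$$\tfrac12e^{-(A+2)^2}-je^{-\Lambda^2/3}-\chi\ge c.$$
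The signs are uniform and independent of each other and of the magnitudes. The event therefore has probability at least $c2^{-j_0}$.

On this event $y\in Q$, and
$$z_i(y)=z_i+\xi_i\ \ (i\in J),\qquad z_i(y)\ge z+\frac{z_i-z}2\ \ (i\notin J).$$
Hence $z(y)>z$. Fix such a $y$. We compare the deficits in two cases.

**Case $z\ge\ln j$.** By Lemma 1(a) and (3), the indices outside $J$ contribute at most $2\chi g(z)$ to each of $\ell(x)$ and $\ell(y)$. The terms indexed by $J$ do not increase from $x$ to $y$, and
$$g(z_1(y))\le2e^{-16/3}g(z)\le g(z)/10.$$
Consequently $\ell(x)\le jg(z)$ and
$$\ell(y)\le\ell(x)-0.8\,g(z)\le(1-0.8/j)\,\ell(x).$$

For $p\in\{x,y\}$, apply Bonferroni's inequality to the events that individual coordinates of $p+\sigma\xi$ leave $[0,1]$. Bounding the pairwise intersections by Lemma 1(c) and (3), we get
$$\big(1-je^{-\kappa\ln^2j}-\chi\big)\,\ell(p)\le1-w(p)\le\ell(p)\le je^{-(\ln^2j)/3}.$$
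Thus $V(p)=(1+O(j^{-2}))\ell(p)$, and $V(y)\le(1-\frac1{2j})V(x)$.

**Case $z<\ln j$.** Let $\xi'$ be a fresh copy of $\xi$, and put
$$w_J(p)=P[p_i+\sigma\xi'_i\in[0,1]\text{ for all }i\in J].$$
Then $w(x)\le w_J(x)$. Lemma 1(c) and (3) give $w(y)\ge(1-\chi)w_J(y)$.

Let $F$ be the event that $y_i+\sigma\xi'_i\in[0,1]$ for all $i\in J\setminus\{1\}$. Given its other coordinates, each $\xi'_i$ is uniform on a symmetric interval. Moving one coordinate of $p$ towards $1/2$ therefore cannot decrease $w_J(p)$. Hence
$$w_J(x)\le P[F,\ x_1+\sigma\xi'_1\in[0,1]]\le P[F].$$
Since $z_1(y)\ge z+A+1$ and $(1-y_1)/\sigma>2\Lambda$, it follows that
$$w_J(y)-w_J(x)\ge P[F,\ z+A\le-\xi'_1\le z+A+1]-P[F,\ \xi'_1>2\Lambda].\tag{4}$$

The function $H(r)=P[F\mid\xi'_1=r]$ is even and nondecreasing in $|r|$. Indeed, $F$ restricts the other coordinates to a convex set containing the origin, and their ball shrinks as $|r|$ grows. Lemma 1(c) then gives
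$$H(A)\ge P[F,\ |\xi'_1|\le A]\ge P[F]/2.$$
By Lemma 1(b,c), the right side of (4) is at least
$$P[F]\Big(\tfrac18e^{-(z+A+1)^2}-e^{-4\kappa\Lambda^2}\Big)\ge w_J(x)\,e^{-2\ln^2j}.$$
As $\chi=e^{-\kappa(\ln^4j)/8}$, we conclude that $V(x)-V(y)\ge e^{-3\ln^2j}\ge m^{-1/4}$. ∎

**Proposition 1.** *We have*
$$E\Big[\max_{\varepsilon\le\varepsilon_v}k(\varepsilon)\Big]\lesssim Np_1,\qquad E[k(\varepsilon_v)]\lesssim Np_v,\qquad E\Big[\max_{\varepsilon\ge\varepsilon_v}k(\varepsilon)\Big]\lesssim Np_2.$$

*Proof.* **Radii below the valley.** At radius $\varepsilon_v$, the inequality $V(x)<t_v+\tau$ implies $T(z(x))<2T(u)$ by (1). Lemma 1(a) then gives $z(x)>u-2$. So $x$ lies in the central subcube $Q'$ of side $s+4\sigma_v$, and
$$\operatorname{vol}(Q')\le s^De^{2\theta/s}\lesssim p_1.$$
By Lemmas 2 and 3, the expected number of core points at $\varepsilon_v$ is $\lesssim Np_1$. This number bounds $k(\varepsilon)$ for every $\varepsilon\le\varepsilon_v$.

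**Counting deepest points.** Fix $t\ge t_v$, and measure depths and deficits at $\varepsilon(t)$. Call a data point $x$ a *summit* if both of the following hold:

- $x$ is core at $\varepsilon(t+1/m)$;
- no data point $y$ with $|y-x|\le\varepsilon(t)$ and $z(y)>z(x)$ is core at $\varepsilon(t)$.

For $\varepsilon\in[\varepsilon(t),\varepsilon(t+1/m)]$, a core point maximizing $z$ within its cluster is a summit. The number $M_t$ of summits therefore bounds $k$ throughout this interval.

Condition on $X_1=x$. If $V(x)\ge t+\tau$, then $x$ is a summit with probability at most $e^{-cj^2}$, by Lemma 3.

Suppose instead that $V(x)<t+\tau$ and that $x$ is regular. The locations $y$ supplied by Lemma 4 have total volume at least $c2^{-j_0}m/N\ge cj^3/N$. Each satisfies
$$V(y)\le t+\tau-\min\{t/(2j),\,m^{-1/4}\}\le t-\tau.$$
Choose a subset of these locations of volume exactly $cj^3/N$. It contains no data point with probability at most $e^{-cj^3/2}$. By Lemma 3 and a union bound, it contains a non-core data point with probability at most $Cj^3e^{-cj^2}$. Outside these two events, $x$ is not a summit. Hence
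$$E[M_t]\le N\,P[X_1\text{ is irregular and }V(X_1)<t+\tau]+Ne^{-cj^2}.\tag{5}$$

**Counting irregular points.** Let $x$ be uniform in a central subcube of side $L$. Its depths are independent and uniform on an interval of length $L/(2\sigma)$. If $x$ is irregular, then some depth has $j_0$ others at most $2\Lambda$ above it. So
$$P[x\text{ is irregular}]\le D\binom D{j_0}\Big(\frac{4\Lambda\sigma}L\Big)^{j_0}\le D\Big(\frac{4e\Lambda\sigma D}{Lj_0}\Big)^{j_0}.\tag{6}$$

For $t=t_v$, apply (6) in $Q'$, where $L\ge s$. Since $j-j_0=O(\ln j)$ and $1/j\le\theta/(sj)\le1$, the result is $\lesssim(\theta/(sj))^j$. Multiplying by $\operatorname{vol}(Q')$ and using (5) gives $E[k(\varepsilon_v)]\lesssim Np_v$.

For $t_v\le t\le D$, we have $\sigma\le3\sigma_v$. Applying (6) with $L=1$ gives $E[M_t]\lesssim Np_2$, uniformly in $t$. Summing over the at most $mD+1$ values $t=t_v+i/m\le D$ proves the third estimate on $[\varepsilon_v,\varepsilon(D)]$.

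**Larger radii.** At $\varepsilon(D)$ we have $\sigma=O(D^{-\eta})$. By Lemma 1(a), all $|\sigma\xi_i|$ are at most $1/2$ with probability at least $1/2$. Requiring also that every sign point inward gives $w(x)\ge2^{-D-1}$ for all $x\in Q$. Thus $V(x)\le D-\tau$, and the expected number of non-core points at $\varepsilon(D)$ is at most $Ne^{-cj^2}$.

Every component at a larger radius contains either one of these points or an entire component from radius $\varepsilon(D)$. This extends the third estimate to all $\varepsilon\ge\varepsilon_v$. ∎

### 4.3 Lower Bounds

Call a core point *isolated* if no other core point lies within distance $\varepsilon$. If $I(\varepsilon)$ is the number of these points, then $k(\varepsilon)\ge I(\varepsilon)$.

Let $(b,t)$ be either $(u,t_v)$ or $(\Lambda,t_2)$, so that $T(b)=t$ and $b\ge\Lambda$. At radius $\varepsilon(t)$, put
$$s_b=1-2b\sigma,\qquad\theta_b=2D\sigma/s_b,\qquad\delta=15/\ln j.$$
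In the first case, $s_b=s$ and $\theta_b=\theta/s$. In the second, $\sigma_v\le\sigma\sim\sigma_v$ and $s_b=1-O(\Lambda\theta/D)$, so $s_b^D\approx1$ and $\theta_b\sim\theta$. In both cases, $1\le\theta_b\le2j^{1-\eta}$.

For an integer $0\le n\le\min(2j,D)$, let $R_n$ consist of the points with exactly $n$ depths in $[b+\delta,b+2\delta]$ and all other depths above $b+2\delta$. Let
$$S_n=\{x\in R_n:V(x)\le j^{-7}t\}.$$

**Lemma 5.** *We have $\operatorname{vol}(S_0)\gtrsim s_b^D$. If $n\sim j$, then $\operatorname{vol}(S_n)\gtrsim s_b^D(\theta_b/j)^j$.*

*Proof.* Interpreting $(\delta\theta_b/n)^n$ as 1 when $n=0$, we have
$$\operatorname{vol}(R_n)=\binom Dn(2\delta\sigma)^n(s_b-4\delta\sigma)^{D-n}\ge s_b^D\Big(\frac{\delta\theta_b}n\Big)^ne^{-4\delta\theta_b}.$$
This has the required size, so it suffices to show that $S_n$ occupies at least half of $R_n$.

Lemma 1(a) gives $T(b+\delta)\le j^{-10}t$. For $x$ uniform in $R_n$, each of the $D-n$ large depths is uniform on an interval of length $D/\theta_b-2\delta\ge D/(2\theta_b)$. Using Lemma 1(a) again,
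$$E[\ell(x)]\le2nT(b+\delta)+4\theta_b\int_{b+\delta}^\infty T(z)\,dz\le Cj^{-9}t.$$
By Markov's inequality, at least half of $R_n$ has $\ell(x)\le j^{-8}t$. By (1), these points belong to $S_n$. ∎

**Proposition 2.** *W.h.p., $I(\varepsilon_1)\gtrsim Np_1$, $I(\varepsilon_v)\gtrsim Np_v$, and $I(\varepsilon_2)\gtrsim Np_2$.*

*Proof.* We bound the expectations and then prove concentration.

**The valley and the second peak.** Take either choice of $(b,t)$. Let $n$ be the least integer with $(1/2+5\delta)^n\le1/(mj)$, so that $n\sim j$. Condition on $X_1=x\in S_n$, and reflect coordinates so that all $x_i\le1/2$. By Lemma 3, $x$ is core with probability $1-o(1)$.

A neighbor $y=x+\sigma\xi\in Q$ with $z(y)<b-\delta$ has
$$V(y)\ge T(b-\delta)\ge2t\ge t+\tau,$$
by (1) and Lemma 1(a). It is therefore core with probability at most $e^{-cj^2}$. Every other neighbor has $\xi_i\ge-3\delta$ in each of the $n$ coordinates where $z_i(x)\le b+2\delta$.

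To estimate the latter event, use the standard representation
$$\xi=\sqrt D\,(Z_1,\dots,Z_D)/|Z|,$$
where $Z$ is standard Gaussian in $\mathbb R^{D+2}$. Gaussian concentration gives $P[|Z|>4\sqrt D]\le e^{-2D}$. The $n$ inequalities therefore hold with probability at most
$$P[Z_1\ge-12\delta]^n+e^{-2D}\le\frac1{mj}+e^{-2D}.$$
The expected number of core neighbors of $x$ is at most
$$me^t\Big(\frac1{mj}+e^{-2D}+e^{-cj^2}\Big)=o(1).$$
So $x$ is an isolated core point with probability $1-o(1)$, uniformly on $S_n$. Lemma 5 gives $E[I(\varepsilon_v)]\gtrsim Np_v$ and $E[I(\varepsilon_2)]\gtrsim Np_2$.

**The first peak.** Take the set $S_0$ for $(b,t)=(u,t_v)$, condition on $X_1=x\in S_0$, and work at $\varepsilon_1$. Reducing the radius cannot increase the deficit, so $V(x)\le m^{-1/2}$. The number of other points in the ball is binomial with mean $m-(2+o(1))\sqrt{m\ln m}$ and variance $(1+o(1))m$.

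We use the following form of the de Moivre–Laplace theorem [9, Chapter 1]. If a binomial variable $B$ has variance $v\to\infty$ and $0<h=o(v^{1/6})$, then $P[B\ge E[B]+h\sqrt v]\sim P[Z_1\ge h]$. It shows that $x$ is core with probability $m^{-2+o(1)}$. This remains true if one further data point is fixed.

We now bound the probability that $x$ is core and has a core neighbor $y$. By a union bound, neighbors within $\varepsilon_1/2$ contribute at most
$$m2^{-D}m^{-2+o(1)}\le m^{-1-1/\gamma+o(1)}.$$

If $|x-y|>\varepsilon_1/2$, the two balls overlap in at most a fraction $2T(\sqrt D/4)\le e^{-D/48}$ of their volume. For each of the other $N-2$ points, count how many of the two balls contain it, and let $W$ be the sum. The summands are independent and lie in $[0,2]$. Also,
$$E[W]\le2m-(4+o(1))\sqrt{m\ln m},\qquad\operatorname{Var}W\le(2+o(1))m.$$
For both points to be core, we need $W\ge2m-4$. By Bernstein's inequality this has probability at most $m^{-4+o(1)}$. These neighbors thus contribute at most $m^{-3+o(1)}$ in total.

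Since $\gamma<1$, both contributions are negligible compared with $m^{-2+o(1)}$. Hence
$$E[I(\varepsilon_1)]\ge N\operatorname{vol}(S_0)\,m^{-2-o(1)}\gtrsim Np_1.$$

**Concentration.** Fix one of the three radii, and write $I=I(\varepsilon)$. Let $I^{(i)}$ be the count after replacing $X_i$ by an independent copy $X'_i$. Let $U_i$ and $U'_i$ count the original isolated core points within $2\varepsilon$ of $X_i$ and $X'_i$, respectively. Only these points can lose their status, so $(I-I^{(i)})_+\le U_i+U'_i$.

Isolated core points are more than $\varepsilon$ apart, so a volume comparison gives $U_i,U'_i\le5^D$. The Efron–Stein inequality yields
$$\operatorname{Var}I\le\sum_iE[(I-I^{(i)})_+^2]\le2\cdot5^D\sum_iE[U_i+U'_i].$$

A ball of radius $2\varepsilon$ has volume at most $2^{D+1}m/N\le4^D/N$. Therefore $\sum_iE[U'_i]\le4^DE[I]$. By Chernoff's inequality, except with probability $Ne^{-5^D}$, every such ball centered at a data point contains at most $5^D$ data points. Thus
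$$\sum_iE[U_i]\le5^DE[I]+N^3e^{-5^D}.$$
Lemma 2 now gives $\operatorname{Var}I\le C^D(E[I]+1)$. It also gives $E[I]\ge D^{cD}$, in view of the expectation bounds above. By Chebyshev's inequality, $I\ge E[I]/2$ w.h.p. ∎

## 5 Consequences for Ternary Search

The procedure TS of [2, Algorithms 1 and 2] evaluates $k$ at the two points that trisect a bracket $[LB,UB]$. If both counts exceed one and the left count is smaller, it discards the left third. After the prescribed number of iterations, it returns the midpoint of its last two probes.

**Theorem 4.** *Fix $0<\zeta<1/2$, and take the uniform datasets of Theorem 3 with $\alpha=1-\zeta/2$ and $\beta=\zeta/2$. There is a deterministic bracket for which the following hold w.h.p. The bracket contains every maximizer of $k$, and $\max k\ge N^{1-\zeta}$. TS, started from this bracket and run for any number of iterations, returns a radius with at most $N^\zeta$ clusters.*

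*Proof.* Take $LB=2\varepsilon_v-\varepsilon_2$ and $UB=2\varepsilon_2-\varepsilon_v$. Lemma 2 gives $0<LB\le\varepsilon(-t_2/2)$. By Chernoff's inequality, the probability that any point is core at radius $LB$ is at most $Ne^{-cmt_2^2}$. This tends to zero, because $mt_2^2\ge\sqrt m$ and $\ln N=o(\sqrt m)$. Since $\alpha>\beta$, Theorem 3 places every maximizer in $(LB,\varepsilon_v)$ and gives $\max k\ge N^{1-\zeta}$.

The first two probes are $\varepsilon_v$ and $\varepsilon_2$, and w.h.p. $1<k(\varepsilon_v)<k(\varepsilon_2)$. TS therefore discards all radii below $\varepsilon_v$. Its output is at least $\varepsilon_v$, so it has at most $N^{\beta+o(1)}\le N^\zeta$ clusters. ∎

The theorem shows that correct bounds on the maximizer do not suffice for TS to succeed. It does not analyze the particular sampled brackets of [2, Algorithm 3].

## 6 Conclusion

Uniform data on a cube need not have a nearly unimodal DBSCAN cluster count when the dimension and $MinPts$ grow. The two peaks can have any exponents in $(0,1)$, with the exponent of the valley equal to their product. A superpolynomial peak-to-valley ratio in $D$ occurs even for $MinPts=2D$. A general unimodality theorem must therefore restrict the relation between $N$, $D$ and $MinPts$.

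The examples are asymptotic, and their three radii differ by factors of $1+o(1/D)$. We make no claim that the effect is visible at the sample sizes tested in [2].

Questions left open are: **1.** whether the peak-to-valley ratio can exceed $N^{1/4+o(1)}$ outside the admissible range, **2.** whether uniform data on the cube can have more than two separated peaks, and **3.** how large $MinPts$ must be for a second peak to appear.
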